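\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bs}{\boldsymbol}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\title{Monotone convergence and exact rate to the lower tail dependence coefficient of a bivariate skew-$t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be the copula of the bivariate skew-$t$ distribution obtained by variance-mixing of the skew normal, with any degrees of freedom $\eta>0$, correlation parameter $|\rho|<1$ and skewness. We prove that $C(u,u)/u$ is strictly increasing on $(0,1]$. Near $0$ it is a convergent power series in $u^{2/\eta}$ whose linear coefficient is strictly positive. Thus the known rate $u^{2/\eta}$ is always exact, and the tail dependence coefficient is always approached from above. We also give an explicit bound on the relative error, valid for every $u$. The key step is a convex ordering of rescaled conditional distributions.
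\end{abstract}

\section{Background and Motivation}

Let $\mathbf X=(X_1,X_2)^T$ have continuous marginal distribution functions $F_1,F_2$ and copula $C$. Its lower tail dependence at level $u$, and in the limit, are measured by
\begin{equation*}
\lambda_L(u)=P\bigl(X_1\le F_1^{-1}(u)\mid X_2\le F_2^{-1}(u)\bigr)=\frac{C(u,u)}{u},
\qquad \lambda_L=\lim_{u\to0^+}\lambda_L(u).
\end{equation*}
Since data only reach levels $u>0$, both the size and the sign of $\lambda_L(u)-\lambda_L$ matter. We determine them for the skew-$t$ distribution of Branco and Dey (2001) and Azzalini and Capitanio (2003), which is the law of
\begin{equation}
\mathbf X=V^{-1/2}\mathbf Z. \label{model}
\end{equation}
Here $V\sim\Gamma(\frac\eta2,\frac\eta2)$, $\eta>0$, is independent of the skew normal vector $\mathbf Z$. The density of $\mathbf Z$ is $2\phi_2(\mathbf z;R)\Phi(\bs\theta^T\mathbf z)$, where $\bs\theta\in\mathbb R^2$ and $R$ is a correlation matrix with off-diagonal entry $\rho\in(-1,1)$.

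The limit is well understood. It is always positive (Fung and Seneta (2010)); see also Padoan (2011) for the limiting extreme value model, and Joe and Li (2019) for the tail densities. On the rate, Theorem 3 of Fung and Seneta (2013) states that
\begin{equation}
|\lambda_L(u)-\lambda_L|=u^{2/\eta}L(u),\qquad L(u)\to k\quad\text{as }u\to0^+. \label{FS}
\end{equation}
Their constant $k$ is the modulus of a sum of integrals and boundary terms, and is not shown to be non-zero for general $\bs\theta$. So (\ref{FS}) leaves open whether some choice of skewness gives a faster rate, and from which side the limit is approached. It also gives no information at a fixed $u$.

More is known in the symmetric case $\bs\theta=\mathbf 0$. Manner and Segers (2011, Proposition 3) proved that $\lambda_L(u)-\lambda_L$ is asymptotic to a positive multiple of $u^{2/\eta}$, allowing also for a random $\rho$. See further Chicheportiche and Bouchaud (2012) and, for third-order expansions, Foug\`eres, de Haan and Mercadier (2015). The positivity argument of Manner and Segers uses the equality of the two margins, which is lost when $\theta_1\ne\theta_2$.

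We settle these questions for all parameter values by showing that $\lambda_L(u)$ is increasing, with a lower bound on its derivative. The usual route to such monotonicity is the left tail decreasing property, which implies positive quadrant dependence. That route is closed here. Indeed $(X_1,-X_2)^T$ is again skew-$t$, hence tail dependent, so that $C(u,1-u)<u(1-u)$ for small $u$.

\section{The Bivariate Skew-{\it t} Distribution and its Conditionals}

Dividing $\mathbf X$ by $\sqrt\eta$ does not change its copula, so from now on $\mathbf X=\mathbf Z/S$, where $S=\sqrt{\eta V}$ has the $\chi_\eta$ distribution. For $a>0$ let $t_a$ be the probability density proportional to $(1+w^2)^{-(a+1)/2}$, and $T_a$ its distribution function. We abbreviate
\begin{equation*}
t=t_{\eta+1},\qquad T=T_{\eta+1}.
\end{equation*}
With $Q(\mathbf x)=\mathbf x^TR^{-1}\mathbf x$, the joint and marginal densities are (Azzalini and Capitanio (2003))
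\begin{align}
f_{\mathbf X}(\mathbf x)&=\frac{\eta\,(1+Q(\mathbf x))^{-(\eta+2)/2}}{\pi\sqrt{1-\rho^2}}\;
T_{\eta+2}\Bigl(\frac{\bs\theta^T\mathbf x}{\sqrt{1+Q(\mathbf x)}}\Bigr), \label{joint}\\
f_{X_i}(x)&=2t_\eta(x)\,T\Bigl(\frac{\lambda_ix}{\sqrt{1+x^2}}\Bigr),\qquad
\lambda_i=\frac{\theta_i+\rho\theta_{3-i}}{\sqrt{1+\theta_{3-i}^2(1-\rho^2)}}. \label{marg}
\end{align}
The density of $Z_i$ is $2\phi(z)\Phi(\lambda_iz)$, and we put
\begin{equation}
p=\min_{i=1,2}P(X_i<0)=\frac12-\frac1\pi\arctan\max(\lambda_1,\lambda_2). \label{p}
\end{equation}

Call $(U,Y)$ a \emph{standard pair} if it has density (\ref{joint}) with $\rho=0$ and some skewness vector $(\alpha_1,\alpha_2)^T$. Its density at $(x,y)$ is then proportional to
\begin{equation*}
\int_{-\infty}^{\alpha_1x+\alpha_2y}(1+x^2+y^2+s^2)^{-(\eta+3)/2}\,ds .
\end{equation*}
Let $E_\tau$ denote expectation when $\mathbf W=(W_1,W_2)^T$ has density proportional to
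\begin{equation}
(1+|\mathbf w|^2)^{-(\eta+3)/2}\quad\text{on the half-plane } w_1\le\tau. \label{trunc}
\end{equation}
Then $W_1$ has density $t/T(\tau)$ on $(-\infty,\tau]$, and $E_\tau|\mathbf W|<\infty$ for every $\eta>0$. For fixed $x$, substitute
$\mathbf w=(s-\alpha_2y,\ \alpha_2s+y)^T/\sqrt{(1+\alpha_2^2)(1+x^2)}$ for $(s,y)$. This shows that $U$ has density
\begin{equation}
g(x)=2t_\eta(x)T(\tau),\quad\text{where}\quad \tau=\lambda z(x),\quad z(x)=\frac{x}{\sqrt{1+x^2}},\quad
\lambda=\frac{\alpha_1}{\sqrt{1+\alpha_2^2}}, \label{g}
\end{equation}
and that, with $\mathbf W$ as in (\ref{trunc}) for this $\tau$,
\begin{equation}
(Y\mid U=x)\ \stackrel{d}{=}\ \sqrt{1+x^2}\;\bs\delta^T\mathbf W,\qquad
\bs\delta=\frac{(-\alpha_2,1)^T}{\sqrt{1+\alpha_2^2}}. \label{cond}
\end{equation}

Our aim is to prove that $\lambda_L'(u)>0$ on $(0,1)$, that
\begin{equation*}
\lambda_L(u)=\lambda_L+k_1u^{2/\eta}+k_2u^{4/\eta}+\cdots\quad\text{for small $u$, with } k_1>0,
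\end{equation*}
and that $1-\lambda_L/\lambda_L(u)\le 2e\max(\eta,2)(u/p)^{2/\eta}$ on $(0,1]$. Section 3 shows that the conditional laws (\ref{cond}), once centred and rescaled, decrease in convex order as $x$ increases, and connects this with the copula. Section 4 deduces the three assertions, on the diagonal and along every other ray into the unit square.

\section{Convex Ordering results}

We begin with a monotone form of l'H\^opital's rule (see Anderson, Vamanamurthy and Vuorinen (2006)).

\begin{lem}\label{lhop}
Let $a,b$ be continuously differentiable on $(-\infty,x_0)$, $x_0\le\infty$, and tend to $0$ at $-\infty$. If $b'$ has no zero and $a'/b'$ is strictly increasing, then $(a/b)'>0$.
\end{lem}
\begin{proof}
Since $b'$ has constant sign,
\begin{equation*}
\Bigl(\frac ab\Bigr)'(x)=\frac{b'(x)}{b(x)^2}\int_{-\infty}^x\Bigl\{\frac{a'(x)}{b'(x)}-\frac{a'(s)}{b'(s)}\Bigr\}b'(s)\,ds>0. \qedhere
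\end{equation*}
\end{proof}

Define the following functions of $\tau\in\mathbb R$:
\begin{equation*}
h=t/T,\qquad m=E_\tau W_1,\qquad r=\tau-m>0,\qquad j=\tau+\eta r .
\end{equation*}
From $\{(1+\tau^2)t\}'=-\eta\tau t$ and $(Tm)'=\tau t$ we get
\begin{equation}
m=-(1+\tau^2)h/\eta,\qquad m'=hr,\qquad r'=1-hr,\qquad (Tr)'=T. \label{ids}
\end{equation}

\begin{lem}\label{jlem}
For all real $\tau$, $j'(\tau)>0$ and $\{\tau j(\tau)\}'>0$.
\end{lem}
\begin{proof}
Put $J=jT=(\eta+1)\tau T+(1+\tau^2)t$. Using $t'=-(\eta+2)\tau t/(1+\tau^2)$,
\begin{equation*}
J'=(\eta+1)T+\tau t,\qquad J''=\frac{(\eta+2)t}{1+\tau^2},\qquad J=t+\tau J'.
\end{equation*}
Both $J$ and $J'$ vanish at $-\infty$. Integrating $J''$ twice shows that $J>0$, and that $J=O(|\tau|^{-\eta-2})$ as $\tau\to-\infty$. Next,
\begin{equation*}
\Bigl(\frac{J'}{t}\Bigr)'=\frac{(\eta+2)J}{(1+\tau^2)t}>0,
\end{equation*}
so $j'=(J/T)'>0$ by Lemma \ref{lhop}. As $j>0$, this also gives $(\tau j)'>0$ for $\tau\ge0$.

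On $(-\infty,0)$ we have $(t/\tau)'<0$, and the ratio
\begin{equation*}
\frac{J''}{(t/\tau)'}=-\frac{(\eta+2)\tau^2}{1+(\eta+3)\tau^2}
\end{equation*}
is strictly increasing. By Lemma \ref{lhop} so is $\tau J'/t$, and hence so is $(\tau J)'/t=1+2\tau J'/t$. One more application of Lemma \ref{lhop} gives $(\tau j)'=(\tau J/T)'>0$ there.
\end{proof}

Let $\mathbf e_1=(1,0)^T$. For a convex Lipschitz function $\psi$ on $\mathbb R^2$, set
\begin{align*}
D(\psi)&=E_\tau\bigl[(\mathbf W-m\mathbf e_1)^T\nabla\psi(\mathbf W)\bigr],\\
M(\psi)&=h\bigl\{E_\tau[\psi(\mathbf W)\mid W_1=\tau]-E_\tau\psi(\mathbf W)-rE_\tau\partial_1\psi(\mathbf W)\bigr\}.
\end{align*}
The conditional expectation is taken under the normalised restriction of (\ref{trunc}) to the line $w_1=\tau$. The functional $D$ measures the effect of dilating $\mathbf W$ about its mean. The functional $M$ measures the effect of moving the truncation point and recentring. The next theorem controls the second by the first.

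\begin{thm}\label{twosided}
For all $\eta>0$, all real $\tau$ and every convex Lipschitz $\psi$,
\begin{equation*}
-h\,D(\psi)\ \le\ M(\psi)\ \le\ \frac{r'}{r}\,D(\psi).
\end{equation*}
\end{thm}
\begin{proof}
A tangent plane of $\psi$ lies below $\psi$. Using this and then Jensen's inequality,
\begin{align*}
\frac{M(\psi)}h+D(\psi)&=E_\tau[\psi(\mathbf W)\mid W_1=\tau]
-E_\tau\bigl[\psi(\mathbf W)+(\tau\mathbf e_1-\mathbf W)^T\nabla\psi(\mathbf W)\bigr]\\
&\ge E_\tau[\psi(\mathbf W)\mid W_1=\tau]-\psi(\tau\mathbf e_1)\ \ge\ 0 .
\end{align*}
This is the lower bound.

For the upper bound, put $\kappa=hr$ and $\mathbf b(\mathbf w)=(1-\kappa)(\mathbf w-m\mathbf e_1)+\kappa r\mathbf e_1$. By (\ref{ids}),
\begin{equation*}
r'D(\psi)-rM(\psi)=E_\tau[\mathbf b^T\nabla\psi]+\kappa E_\tau\psi-\kappa E_\tau[\psi\mid W_1=\tau].
\end{equation*}
Apply the divergence theorem to the first term. An arc of large radius $n$ contributes $O(n^{-\eta})$. On the line $w_1=\tau$ the first component of $\mathbf b$ equals $r$, so this line contributes $rhE_\tau[\psi\mid W_1=\tau]$, which cancels the last term. Hence
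\begin{equation}
r'D(\psi)-rM(\psi)=E_\tau\Bigl[\frac{\psi(\mathbf W)q(\mathbf W)}{1+|\mathbf W|^2}\Bigr], \label{score}
\end{equation}
where $q(\mathbf w)=(3\kappa-2)(1+|\mathbf w|^2)+(\eta+3)\,\mathbf b(\mathbf w)^T\mathbf w$. The polynomial $q$ is an affine function of $w_1$ plus a multiple of $|\mathbf w|^2$. By Lemma \ref{jlem}, that multiple is
\begin{equation*}
3\kappa-2+(\eta+3)(1-\kappa)=1+\eta r'=j'(\tau)>0 .
\end{equation*}

Let $\tilde E$ refer to the density proportional to $(1+|\mathbf w|^2)^{-(\eta+5)/2}$ on $w_1\le\tau$, which has finite third moments. We must show that $\tilde E[\psi q]\ge0$. By symmetry we may take $\psi$ even in $w_2$, and it is then non-decreasing in $|w_2|$. Under $\tilde E$ the variable $\zeta=W_2/\sqrt{1+W_1^2}$ is independent of $W_1$, and
\begin{equation*}
q(\mathbf W)=q_0(W_1)+j'(\tau)(1+W_1^2)(\zeta^2-\tilde E\zeta^2),
\end{equation*}
where $q_0$ is a quadratic with leading coefficient $j'(\tau)(1+\tilde E\zeta^2)>0$. Given $W_1$, both $\psi(\mathbf W)$ and $\zeta^2$ are non-decreasing functions of $|\zeta|$, so their conditional covariance is non-negative. Therefore
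\begin{equation*}
\tilde E[\psi q]\ge\tilde E[\Psi(W_1)q_0(W_1)],\qquad\text{where}\quad
\Psi(w)=\tilde E\,\psi\bigl(w,\sqrt{1+w^2}\,|\zeta|\bigr).
\end{equation*}
The function $\Psi$ is convex on $\mathbb R$, because $\sqrt{1+w^2}$ is convex and $\psi$ is convex and non-decreasing in $w_2\ge0$.

Both $D$ and $M$ vanish at the functions $1$ and $w_1$. By (\ref{score}), $\tilde Eq_0(W_1)=\tilde E[W_1q_0(W_1)]=0$. In particular $q_0$ changes sign, so it has two distinct real zeros. Let $\Psi_0$ be the affine function that agrees with $\Psi$ at these zeros. Then $(\Psi-\Psi_0)q_0\ge0$ on $\mathbb R$, and so
$\tilde E[\Psi q_0]=\tilde E[(\Psi-\Psi_0)q_0]\ge0$.
\end{proof}

The final step is the classical two-crossings argument of Karlin and Novikoff (1963). The inequality $\tilde E[\psi q]\ge0$ resembles the Gaussian covariance inequality for convex functions of Hu (1997), with one of the functions taken to be $|\mathbf w|^2$.

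Now let $(U,Y)$ be a standard pair, and let $F$ and $g$ be the distribution function and density of $U$. Let $L_x$ have the conditional law of
\begin{equation*}
\frac{g(x)}{F(x)}\{Y-E(Y\mid U=x)\}\quad\text{given } U=x,
\end{equation*}
and put
\begin{equation*}
H(x,c)=E(L_x-c)_+,\qquad \Delta(x,c)=E[L_x;\,L_x>c].
\end{equation*}
By (\ref{cond}),
\begin{equation}
L_x\stackrel d=\chi\,\bs\delta^T(\mathbf W-m(\tau)\mathbf e_1),\qquad
\chi=\frac{\sqrt{1+x^2}\,g(x)}{F(x)},\qquad \tau=\lambda z(x). \label{Lx}
\end{equation}
This variable has mean zero, and its support is $\mathbb R$ since $\delta_2\neq0$. Hence $\Delta$ is strictly positive. It is also continuous as a function of $(\chi,\tau,c)\in(0,\infty)\times\mathbb R^2$.

\begin{thm}\label{convex}
For every standard pair there is a function $\ell:\mathbb R\to(0,\infty)$ such that
\begin{equation*}
-\frac{F(x)}{g(x)}\,\partial_xH(x,c)\ \ge\ \ell(x)\,\Delta(x,c)\qquad\text{for all real } x,c,
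\end{equation*}
and such that $x^2\ell(x)$ has a finite, strictly positive limit as $x\to-\infty$.
\end{thm}
\begin{proof}
By (\ref{Lx}), $H=E_\tau\psi(\mathbf W)$ with $\psi(\mathbf w)=\{\chi\bs\delta^T(\mathbf w-m(\tau)\mathbf e_1)-c\}_+$. Since $\mathbf W$ has a density and a finite mean, this is continuously differentiable in $(\chi,\tau,c)$. Its derivative in $\chi$ is $D(\psi)/\chi$, and $D(\psi)=\Delta(x,c)$. Its derivative in $\tau$ is $M(\psi)$: the first two terms of $M$ come from the moving truncation, and the third from $m'=hr$. Thus
\begin{equation*}
\partial_xH=\frac{\chi'(x)}{\chi(x)}\Delta+\tau'(x)M(\psi),
\end{equation*}
where $\tau'(x)$ has the sign of $\lambda$. Use the lower bound of Theorem \ref{twosided} if $\lambda\le0$, and the upper bound if $\lambda>0$. In both cases
\begin{equation*}
\partial_xH\le\Delta\,\frac{d}{dx}\log\frac{B(x)}{F(x)},
\end{equation*}
where
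\begin{equation*}
B(x)=\begin{cases}
F\chi/T(\tau)=2\sqrt{1+x^2}\,t_\eta(x), & \lambda\le0,\\
F\chi\, r(\tau)=2\sqrt{1+x^2}\,t_\eta(x)\,T(\tau)r(\tau), & \lambda>0.
\end{cases}
\end{equation*}
The asserted inequality therefore holds with $\ell=1-FB'/(gB)$, and it remains to study this function.

We have $\{\sqrt{1+x^2}\,t_\eta(x)\}'=-\eta z\,t_\eta(x)$ and $\sqrt{1+x^2}\,z'(x)=1-z^2$. Together with $(Tr)'=T$, these give $B'(x)/g(x)=\beta(z(x))$, where
\begin{equation*}
\beta(z)=\begin{cases}
-\eta z/T(\lambda z), & \lambda\le0,\\
-\eta z\,r(\lambda z)+\lambda(1-z^2)=\lambda-z\,j(\lambda z), & \lambda>0.
\end{cases}
\end{equation*}
In both cases $\beta$ is smooth on $\mathbb R$ and $\beta(-1)>0$. Moreover $\beta'<0$ everywhere. For $\lambda>0$ this is Lemma \ref{jlem}. For $\lambda\le0$ it amounts to $T(\tau)>\tau t(\tau)$, which is trivial for $\tau\le0$ and follows from $T(\tau)>\int_0^\tau t(w)\,dw$ for $\tau>0$.

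Since $B(-\infty)=0$, we have $E[\beta(z(U))\mid U\le x]=B(x)/F(x)>0$. Hence
\begin{equation*}
\ell(x)=\frac{E[\beta(z(U))-\beta(z(x))\mid U\le x]}{E[\beta(z(U))\mid U\le x]}>0 .
\end{equation*}
As $x\to-\infty$, $\beta(z(x))=\beta(-1)+\beta'(-1)/(2x^2)+O(x^{-4})$. Also $g(x)$ is asymptotic to a positive multiple of $|x|^{-\eta-1}$, so $E[U^{-2}\mid U\le x]\sim\frac{\eta}{\eta+2}x^{-2}$. It follows that
\begin{equation*}
x^2\ell(x)\to\frac{-\beta'(-1)}{(\eta+2)\beta(-1)}>0. \qedhere
\end{equation*}
\end{proof}

To pass to the copula, we rotate one side of a quadrant about its corner until it lies along the other. Let $\omega_0=\arccos\rho\in(0,\pi)$, $\mathbf a(\omega)=(\cos\omega,\sin\omega)^T$ and
\begin{equation*}
\tilde{\mathbf X}=\Bigl(X_1,\frac{X_2-\rho X_1}{\sqrt{1-\rho^2}}\Bigr)^T,\qquad
U_\omega=\mathbf a(\omega)^T\tilde{\mathbf X},\qquad Y_\omega=\mathbf a'(\omega)^T\tilde{\mathbf X}.
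\end{equation*}
Then $U_0=X_1$ and $U_{\omega_0}=X_2$. Since $Q(\mathbf X)=U_\omega^2+Y_\omega^2$, each $(U_\omega,Y_\omega)$ is a standard pair. We mark the objects attached to it by a superscript $\omega$.

Given $u_1,u_2\in(0,1)$, let $\bs\xi$ be the point with $\mathbf a(0)^T\bs\xi=F_1^{-1}(u_1)$ and $\mathbf a(\omega_0)^T\bs\xi=F_2^{-1}(u_2)$. Its rotated coordinates are
\begin{equation}
x_\omega=\mathbf a(\omega)^T\bs\xi=\frac{F_1^{-1}(u_1)\sin(\omega_0-\omega)+F_2^{-1}(u_2)\sin\omega}{\sin\omega_0},
\qquad y_\omega=\frac{dx_\omega}{d\omega}. \label{xy}
\end{equation}
Put $c_\omega=g^\omega(x_\omega)\{y_\omega-E(Y_\omega\mid U_\omega=x_\omega)\}/F^\omega(x_\omega)$.

\begin{thm}\label{rotate}
At every $(u_1,u_2)\in(0,1)^2$, the skew-$t$ copula satisfies
\begin{equation}
u_1\partial_1C+u_2\partial_2C-C
=\int_0^{\omega_0}-\frac{F^\omega(x_\omega)^2}{g^\omega(x_\omega)}\,(\partial_xH^\omega)(x_\omega,c_\omega)\,d\omega . \label{rot}
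\end{equation}
\end{thm}
\begin{proof}
Let $\tilde f$ and $f^\omega$ be the densities of $\tilde{\mathbf X}$ and $(U_\omega,Y_\omega)$. By (\ref{joint}), $\tilde f$ is smooth, with $\tilde f(\mathbf x)=O(|\mathbf x|^{-\eta-2})$ and $\nabla\tilde f(\mathbf x)=O(|\mathbf x|^{-\eta-3})$. This justifies the differentiations under the integral sign below. Define
\begin{align*}
&P_1(\omega)=P(U_\omega\le x_\omega),\qquad P_2(\omega)=P(U_0\le x_0,\ U_\omega\le x_\omega),\\
&\sigma(\omega)=P(Y_\omega>y_\omega\mid U_\omega=x_\omega)
=\frac{\int_0^\infty\tilde f(\bs\xi+s\mathbf a'(\omega))\,ds}{\int_{-\infty}^\infty\tilde f(\bs\xi+s\mathbf a'(\omega))\,ds}.
\end{align*}
On $\{U_0=x_0\}$ we have $U_{\omega_0}-x_{\omega_0}=(Y_0-y_0)\sin\omega_0$, so $\partial_1C=1-\sigma(0)$. On $\{U_{\omega_0}=x_{\omega_0}\}$ we have $U_0-x_0=-(Y_{\omega_0}-y_{\omega_0})\sin\omega_0$, so $\partial_2C=\sigma(\omega_0)$. The left side of (\ref{rot}) is therefore the increment of $P_1\sigma-P_2$ over $[0,\omega_0]$.

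Fix $\omega$, drop the superscript, and let
\begin{equation*}
N_+(x,y)=\int_0^\infty sf(x,y+s)\,ds,\qquad N(x,y)=\int_{-\infty}^\infty sf(x,y+s)\,ds .
\end{equation*}
In polar coordinates about $\bs\xi$, $P_1$ is the mass of the sector of angles $(\omega+\frac\pi2,\omega+\frac{3\pi}2)$, and $P_2$ is the mass of the sector $(\omega+\frac\pi2,\frac{3\pi}2)$. Using also $\mathbf a''=-\mathbf a$, we find
\begin{equation*}
P_1'=-N,\qquad P_2'=-N_+,\qquad \sigma'=-(\partial_xN_+-\sigma\,\partial_xN)/g,
\end{equation*}
with the right sides evaluated at $(x_\omega,y_\omega)$. As $P_1=F(x_\omega)$,
\begin{align*}
(P_1\sigma-P_2)'&=N_+-\sigma N-\frac Fg(\partial_xN_+-\sigma\,\partial_xN)\\
&=-\frac{F^2}{g}\Bigl\{\partial_x\Bigl(\frac{N_+}F\Bigr)-\sigma\,\partial_x\Bigl(\frac NF\Bigr)\Bigr\}.
\end{align*}
By the definition of $H$, the identity $N_+/F=H(x,-N/F)$ holds for all $(x,y)$. Differentiate it in $x$ with $y$ fixed. At $(x_\omega,y_\omega)$ we have $-N/F=c_\omega$ and $\partial_cH=-\sigma$, so the expression in braces equals $(\partial_xH)(x_\omega,c_\omega)$.
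\end{proof}

\section{Main result}

Fix a direction $(v_1,v_2)\in(0,1]^2$ and let
\begin{equation*}
\Lambda(u)=\frac{C(uv_1,uv_2)}{u},\qquad 0<u\le1,
\end{equation*}
so that $\Lambda(u)=\lambda_L(u)$ when $v_1=v_2=1$. With $Z_i^-=\max(-Z_i,0)$, put
\begin{equation*}
A_i=\Bigl(\frac{v_i}{E(Z_i^-)^\eta}\Bigr)^{1/\eta}Z_i^-,\qquad
\mu_i=\frac{EA_i^{\eta+2}}{v_i},\qquad
K=\frac{\eta}{\eta+2}\,\Gamma\Bigl(\frac\eta2+1\Bigr)^{2/\eta},
\end{equation*}
and $\Lambda_0=E\min(A_1,A_2)^\eta>0$.

\begin{thm}\label{main}
For the bivariate skew-$t$ distribution (\ref{model}), with any $\eta>0$, $|\rho|<1$ and $\bs\theta\in\mathbb R^2$, and for any $(v_1,v_2)\in(0,1]^2$, the following hold.
\begin{enumerate}
\item[(i)] $\Lambda'(u)>0$ for every $u\in(0,1)$.
\item[(ii)] For all sufficiently small $u>0$, $\Lambda(u)$ is the sum of an absolutely convergent series
\begin{equation}
\Lambda(u)=\Lambda_0+\sum_{n=1}^\infty k_nu^{2n/\eta}, \label{series}
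\end{equation}
in which
\begin{equation}
k_1=K\sum_{i=1}^2E\bigl[A_i^\eta(\mu_i-A_i^2);\ A_i<A_{3-i}\bigr]>0. \label{k1}
\end{equation}
\item[(iii)] With $p$ as in (\ref{p}), for every $u\in(0,1]$,
\begin{equation}
0<1-\frac{\Lambda_0}{\Lambda(u)}\le2e\max(\eta,2)\Bigl(\frac up\Bigr)^{2/\eta}. \label{bound}
\end{equation}
\end{enumerate}
In particular, taking $v_1=v_2=1$, $\lambda_L(u)$ decreases strictly to $\lambda_L$ as $u\downarrow0$, and
\begin{equation*}
\lambda_L(u)-\lambda_L=k_1u^{2/\eta}+O(u^{4/\eta}),\qquad k_1>0 .
\end{equation*}
\end{thm}

\begin{proof}
\emph{Monotonicity.} The quantity $u^2\Lambda'(u)$ is the left side of (\ref{rot}) at $(u_1,u_2)=(uv_1,uv_2)$. By Theorem \ref{convex}, the integrand in (\ref{rot}) is at least
\begin{equation}
F^\omega(x_\omega)\,\ell^\omega(x_\omega)\,\Delta^\omega(x_\omega,c_\omega)>0. \label{lower}
\end{equation}
This proves (i).

\emph{Convergence of the series.} For $\epsilon,s_1,s_2>0$, a change of variables in (\ref{joint}) and (\ref{marg}) gives
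\begin{equation*}
P\Bigl(X_1\le-\frac{s_1}{\sqrt\epsilon},\,X_2\le-\frac{s_2}{\sqrt\epsilon}\Bigr)=\epsilon^{\eta/2}I(\epsilon,s_1,s_2),\qquad
F_i\Bigl(-\frac{s_i}{\sqrt\epsilon}\Bigr)=\epsilon^{\eta/2}I_i(\epsilon,s_i).
\end{equation*}
Here, writing $\mathbf y_s=(s_1y_1,s_2y_2)^T$,
\begin{align*}
I&=\frac{\eta s_1s_2}{\pi\sqrt{1-\rho^2}}\int_{[1,\infty)^2}(\epsilon+Q(\mathbf y_s))^{-\frac{\eta+2}2}\,
T_{\eta+2}\Bigl(\frac{-\bs\theta^T\mathbf y_s}{\sqrt{\epsilon+Q(\mathbf y_s)}}\Bigr)\,d\mathbf y,\\
I_i&=2t_\eta(0)\,s_i\int_1^\infty(\epsilon+s_i^2y^2)^{-\frac{\eta+1}2}\,
T\Bigl(\frac{-\lambda_is_iy}{\sqrt{\epsilon+s_i^2y^2}}\Bigr)\,dy .
\end{align*}
Let $(\epsilon,s_1,s_2)$ range over a small complex neighbourhood of a point $(0,s_1^0,s_2^0)$ with $s_i^0>0$. Uniformly in $\mathbf y\in[1,\infty)^2$, the ratio $(\epsilon+Q(\mathbf y_s))/|\mathbf y|^2$ then stays in a compact subset of the open right half-plane. Likewise the argument of $T_{\eta+2}$ stays in a compact subset of the strip $|\mathrm{Im}\,w|<1$, on which every $T_a$ is holomorphic. The integrand of $I$ is thus holomorphic in the parameters and uniformly $O(|\mathbf y|^{-\eta-2})$, so $I$ is holomorphic. The same argument applies to $I_i$.

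Now $I_i(0,s)$ is a positive multiple of $s^{-\eta}$. By the implicit function theorem, the equation $I_i(\epsilon,s_i)=v_i$ has a real analytic solution $s_i(\epsilon)>0$ near $\epsilon=0$. From here on let $\epsilon=u^{2/\eta}$. For small $u$,
\begin{equation}
F_i^{-1}(uv_i)=-s_i(\epsilon)\,u^{-1/\eta},\qquad \Lambda(u)=I(\epsilon,s_1(\epsilon),s_2(\epsilon)). \label{quant}
\end{equation}
So $\Lambda(u)$ is a convergent power series in $\epsilon$.

\emph{The first two coefficients.} We condition on $\mathbf Z$, as Manner and Segers (2011) do in the symmetric case. Let $d=\{2^{\eta/2}\Gamma(\frac\eta2+1)\}^{-1}$ and $b=\eta/(2\eta+4)$, so that $K=bd^{-2/\eta}$. The distribution function of $S$ is $G(s)=ds^\eta\int_0^1\eta y^{\eta-1}e^{-s^2y^2/2}\,dy$. By Jensen's inequality and Taylor's theorem, for all $s\ge0$,
\begin{equation}
ds^\eta e^{-bs^2}\le G(s)\le ds^\eta,\qquad |G(s)-ds^\eta(1-bs^2)|\le ds^{\eta+4}. \label{G}
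\end{equation}
For $u<p$ the quantiles $F_i^{-1}(uv_i)$ are negative. Define
\begin{equation*}
\gamma_i=\gamma_i(u)=\frac{d\,E(Z_i^-)^\eta}{uv_i\,|F_i^{-1}(uv_i)|^\eta}.
\end{equation*}
The event $\{X_i\le F_i^{-1}(uv_i)\}$ is then $\{S\le(\gamma_iu/d)^{1/\eta}A_i\}$, so
\begin{equation}
uv_i=E\,G\bigl((\gamma_iu/d)^{1/\eta}A_i\bigr),\qquad
u\Lambda(u)=E\,G\bigl(\min_i(\gamma_iu/d)^{1/\eta}A_i\bigr). \label{mix}
\end{equation}
The function $\gamma_i$ is continuous. It tends to $1$ as $u\to0^+$, because (\ref{G}) gives $F_i(x)\sim d\,E(Z_i^-)^\eta|x|^{-\eta}$ as $x\to-\infty$. Since $EA_i^\eta=v_i$, substitution of (\ref{G}) into (\ref{mix}) yields
\begin{align*}
\gamma_i&=1+K\mu_i\epsilon+O(\epsilon^2),\\
\Lambda(u)&=E\min_i(\gamma_iA_i^\eta)-K\epsilon\,E\min_iA_i^{\eta+2}+O(\epsilon^2).
\end{align*}
As $P(A_1=A_2>0)=0$, dominated convergence gives
\begin{equation*}
E\min_i(\gamma_iA_i^\eta)=\Lambda_0+K\epsilon\sum_{i=1}^2\mu_iE[A_i^\eta;\,A_i<A_{3-i}]+o(\epsilon).
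\end{equation*}
This establishes (\ref{series}) and the formula in (\ref{k1}).

\emph{Strict positivity of $k_1$.} Fix $\omega\in[0,\omega_0]$ and let $u\to0^+$. By (\ref{xy}) and (\ref{quant}), $u^{1/\eta}x_\omega$ has a finite, strictly negative limit, and $u^{1/\eta}y_\omega$ has a finite limit. Hence $F^\omega(x_\omega)/u$ has a strictly positive limit by (\ref{g}), and so does $\ell^\omega(x_\omega)/u^{2/\eta}$ by Theorem \ref{convex}. In (\ref{Lx}), applied to $(U_\omega,Y_\omega)$ at $x=x_\omega$, we have $\chi\to\eta$ and $\tau\to-\lambda$. Moreover
\begin{equation*}
c_\omega=\chi\Bigl\{\frac{y_\omega}{\sqrt{1+x_\omega^2}}-\delta_1m(\tau)\Bigr\}
\end{equation*}
has a finite limit. So $\Delta^\omega(x_\omega,c_\omega)$ also has a strictly positive limit.

Thus (\ref{lower}), divided by $u^{1+2/\eta}$, has a strictly positive limit for each $\omega$. Differentiating (\ref{series}) term by term, and applying Fatou's lemma to (\ref{rot}), we obtain
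\begin{equation*}
\frac2\eta\,k_1=\lim_{u\to0^+}\frac{u^2\Lambda'(u)}{u^{1+2/\eta}}>0 .
\end{equation*}
This completes (ii).

\emph{The bound at a fixed level.} The left inequality in (\ref{bound}) follows from (i) and (ii). For the right one we use the following classical fact (Barlow and Proschan (1975), Chapter 4). If a positive random variable $W$ has increasing failure rate, in particular if it has a log-concave density, then $\{EW^a/\Gamma(a+1)\}^{1/a}$ is non-increasing in $a>0$. The law of $Z_i^-$ given $Z_i<0$ has a log-concave density, proportional to $\phi(z)\Phi(-\lambda_iz)$ on $z>0$. Since $P(Z_i<0)\ge p$ and $v_i\le1$,
\begin{equation*}
\mu_i=\frac{v_i^{2/\eta}\,E(Z_i^-)^{\eta+2}}{\{E(Z_i^-)^\eta\}^{1+2/\eta}}
\le\frac{(\eta+1)(\eta+2)}{\{p\,\Gamma(\eta+1)\}^{2/\eta}} .
\end{equation*}
Integrating the standard inequality $(\log\Gamma)'(1+s)\ge\log(s+\frac12)$ over $\eta/2\le s\le\eta$ gives $\{\Gamma(\eta+1)/\Gamma(\frac\eta2+1)\}^{2/\eta}\ge(\eta+1)/2$. Therefore
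\begin{equation}
K\mu_i\le2\eta\,p^{-2/\eta}. \label{Kmu}
\end{equation}

Put $y_i=\gamma_i^{2/\eta}$. By (\ref{mix}), (\ref{G}) and Jensen's inequality,
\begin{equation*}
1\ge\gamma_i\,E\Bigl[\frac{A_i^\eta}{v_i}\exp(-K\epsilon y_iA_i^2)\Bigr]\ge\gamma_i\exp(-K\mu_i\epsilon y_i).
\end{equation*}
With (\ref{Kmu}) this becomes
\begin{equation}
\log y_i\le4(u/p)^{2/\eta}y_i . \label{boot}
\end{equation}
Define $u_*<p$ by $4e(u_*/p)^{2/\eta}=1$. For $u<u_*$, (\ref{boot}) excludes the value $y_i=e$. Since $y_i$ is continuous and tends to $1$ at $0$, we have $y_i<e$ throughout $(0,u_*)$. Using (\ref{boot}) again, $\log\gamma_i\le2e\eta(u/p)^{2/\eta}$ there. By (\ref{mix}) and (\ref{G}), $\Lambda(u)\le\Lambda_0\max_i\gamma_i$, so
\begin{equation*}
1-\frac{\Lambda_0}{\Lambda(u)}\le\max_i\log\gamma_i\le2e\eta\,(u/p)^{2/\eta},\qquad u<u_* .
\end{equation*}
For $u\ge u_*$ the right side of (\ref{bound}) is at least $1$. This proves (iii).
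\end{proof}

The constant in (\ref{FS}) is therefore $k=k_1$, and it never vanishes. Since $-\mathbf X$ is skew-$t$ with skewness $-\bs\theta$, Theorem \ref{main} also covers the upper tail, with $p$ computed from $-\bs\theta$. We close with two observations on the diagonal case $v_1=v_2=1$.

First, the power of $p$ in (\ref{bound}) cannot be improved, so the convergence constant is not bounded uniformly in the skewness. Take $Z_i=(N_i+\lambda|N_0|)/\sqrt{1+\lambda^2}$, with $N_0,N_1,N_2$ independent standard normal variables. This vector is skew normal with $\lambda_1=\lambda_2=\lambda$. Writing
\begin{equation*}
n_a=E(N_1-\lambda|N_0|)_+^a,\qquad n_a^*=E(\min(N_1,N_2)-\lambda|N_0|)_+^a,
\end{equation*}
formula (\ref{k1}) reads
\begin{equation*}
k_1=K\,\frac{n_{\eta+2}}{n_\eta^{1+2/\eta}}\Bigl(\frac{n_\eta^*}{n_\eta}-\frac{n_{\eta+2}^*}{n_{\eta+2}}\Bigr).
\end{equation*}
As $\lambda\to\infty$ we have $p\sim1/(\pi\lambda)$ and, by monotone convergence,
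\begin{equation*}
\lambda n_a\to\sqrt{2/\pi}\int_0^\infty y^a\Phi(-y)\,dy,\qquad
\lambda n_a^*\to\sqrt{2/\pi}\int_0^\infty y^a\Phi(-y)^2\,dy .
\end{equation*}
The ratio of the second limit to the first is strictly decreasing in $a$, because $\Phi(-y)$ is strictly decreasing. Hence $k_1p^{2/\eta}$ has a strictly positive limit.

Second, consider a mixture of skew-$t$ copulas over a random $(\rho,\bs\theta)\in(-1,1)\times\mathbb R^2$, with $\eta$ fixed. By (i), its $\lambda_L(u)$ is strictly increasing. If $Ep^{-2/\eta}<\infty$, then (ii), (iii) and dominated convergence give
\begin{equation*}
\lambda_L(u)-\lambda_L\sim(Ek_1)\,u^{2/\eta},\qquad 0<Ek_1<\infty .
\end{equation*}
For $\bs\theta=\mathbf 0$, where $p=\frac12$, this recovers Proposition 3 of Manner and Segers (2011), with the same constant.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
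\small
\item Anderson, G., Vamanamurthy, M. and Vuorinen, M. (2006). Monotonicity rules in calculus. \emph{Amer. Math. Monthly} 113, 805--816.
\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} 65, 367--389.
\item Barlow, R.E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.
\item Branco, M.D. and Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Chicheportiche, R. and Bouchaud, J.-P. (2012). The joint distribution of stock returns is not elliptical. \emph{Int. J. Theor. Appl. Finance} 15. arXiv:1009.1100.
\item Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{Ann. Statist.} 43, 903--934.
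\item Fung, T. and Seneta, E. (2010). Tail dependence for two skew $t$ distributions. \emph{Statist. Probab. Lett.} 80, 784--791.
\item Fung, T. and Seneta, E. (2013). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. arXiv:1312.0983.
\item Hu, Y. (1997). It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities. \emph{J. Theoret. Probab.} 10, 835--848.
\item Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171, 421--435.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.
\item Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} 48, 153--160. arXiv:0912.3516.
\item Padoan, S.A. (2011). Multivariate extreme models based on underlying skew-$t$ and skew-normal distributions. \emph{J. Multivariate Anal.} 102, 977--991.
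\end{list}

\end{document}
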